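\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ME}{\textit{Max-Egal}}
\newcommand{\MU}{\textit{Max-Util}}
\newcommand{\ALO}{\textit{At-Least-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cut}{\operatorname{cut}}

\title{A Short Proof of the Hardness of Manipulating\\ Egalitarian $k$-Coalitional Games on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer asks agents to name their friends, and then forms $k$ coalitions so that the worst-off agent has as many friends as possible in his coalition. Friendships need not be mutual. Barr, Trabelsi, Kraus, Roditty and Hazon proved that it is co-NP-hard to decide whether an agent can gain by hiding some of his friends. Their reduction encodes a formula in a ring of switches, with a private clique for every ring vertex. We give a simpler proof, for every fixed $k\geq2$ and each of their manipulation types. Our graph has one vertex per literal, variable and clause, $k$ cliques of size five, and two more vertices. The same construction handles socially-aware manipulation, which previously needed a separate reduction. We also give short proofs for the two other objectives in their model.
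\end{abstract}

\section{Introduction}

Suppose that the director of a summer camp has to assign the children to $k$ cabins. She asks every child for a list of friends, and chooses an assignment that maximizes the smallest number of friends that a child has in his cabin. A child may profit from handing in a short list: he then appears to be the worst off, and the director tries hard to give him the friends he did name. How difficult is it to recognize such an opportunity?

Barr et al.~\cite{barr} proved that this question is co-NP-hard for directed friendship graphs (their Theorem~1). Their proof represents a formula by a ring of switches and paths. It attaches a private nine-vertex clique to every ring vertex, connects each ring vertex also to the cliques of its successors, and adds two further cliques. Truth assignments are then recovered by analyzing how the ring can be divided into cycles.

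In this paper, we prove the theorem without the ring and without the private cliques. We use exactly $k$ cliques, one for each coalition. They hold the clause vertices in one coalition and the variable vertices in another, and these two groups compete for the literals. One extra vertex $z$ is a friend of the manipulator and of all the variable vertices. The organizer can always satisfy both groups by giving $z$ to the variable vertices. She can satisfy them while leaving $z$ to the manipulator exactly when the formula is satisfiable. The proof works for every fixed $k\geq 2$, and the only outside fact it uses is the NP-hardness of 3-SAT.

The complete proof is in Section~\ref{sec:egal}, and it does not depend on any later part of the paper. It also gives the hardness of testing a given report, and of socially-aware manipulation (Section~\ref{sec:sam}). As a complement, Sections~\ref{sec:alo} and~\ref{sec:util} treat the other two objectives of~\cite{barr}, again for directed graphs and fixed $k\geq2$. When every agent must get one friend, we show that it is co-NP-hard to decide whether hiding friends can raise the manipulator's worst-case utility. When the organizer maximizes the total utility, we shorten the analysis of the XP algorithm of~\cite{barr}.

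\section{Preliminaries}

We use the model of~\cite{barr}. Let $G=(A,E)$ be a directed graph without loops or parallel edges. Its vertices are the agents, and the \emph{friends} of an agent are his out-neighbors. A \emph{clique} is a set of agents who are all friends of one another. Throughout, $k\geq2$ is fixed and $|A|\geq k$. A \emph{partition} divides $A$ into exactly $k$ non-empty \emph{coalitions}. The utility $u(a,\cP)$ is the number of friends of $a$ in his coalition in $\cP$. The \emph{value} of $\cP$ in a given graph is the smallest number of friends that an agent has in his coalition, counted in that graph.

\begin{definition}[Objectives]
Under \ME, the organizer may choose any partition of maximum value. Under \ALO, she may choose any partition of value at least $1$. Under \MU, she may choose any partition with the fewest edges between different coalitions.
\end{definition}

There is one manipulator $m$, whose true set of friends is $N$. He reports a set $R\subseteq A\setminus\{m\}$, and the organizer sees the \emph{reported graph}, in which his outgoing edges lead to $R$ instead of $N$. A manipulator $m^-$ must report a subset of $N$, and a manipulator $m^+$ must report a superset. Let $O(R)$ be the set of partitions that the organizer may choose in the reported graph. Let $LB(R)$ and $UB(R)$ be the minimum and maximum of the \emph{true} utility $u(m,\cP)$ over $\cP\in O(R)$. Both are $0$ if $O(R)$ is empty.

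\begin{definition}[Manipulation types]
A report $R$ is
\begin{itemize}
\item a \emph{lower bound manipulation} (LBM) if $LB(R)>LB(N)$;
\item an \emph{upper bound manipulation} (UBM) if $UB(R)>UB(N)$;
\item a \emph{weak-improvement manipulation} (WIM) if it is both an LBM and a UBM;
\item a \emph{strict-improvement manipulation} (SIM) if $LB(R)>UB(N)$.
\end{itemize}
\end{definition}

The \emph{improvement} of a report is the increase in $LB$ for an LBM, in $UB$ for a UBM, and in $LB+UB$ for a WIM or an SIM. It is $0$ if the report is not of the type in question. Given a type, the \emph{manipulation problem} asks for a manipulation with the largest improvement, or for the answer that no manipulation exists. The \emph{improvement problem} asks for the improvement of a given report.

\section{Background}

Sless et al.~\cite{sless} studied the formation of exactly $k$ coalitions in a social network. Waxman et al.\ considered the egalitarian objective in this setting~\cite{waxman-egal}, and later determined which objectives are susceptible to which types of manipulation~\cite{waxman-manip}.

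The closest work is that of Barr et al.~\cite{barr}, whose theorem we reprove. Their ring comes from work on partitioning digraphs, see Bang-Jensen et al.~\cite{bch}. We keep two ideas from their proof. Edges into a clique hold a vertex in a prescribed coalition, and the manipulator hides friends in a clique so that his one friend outside it becomes indispensable.

Our way of reading a truth assignment also has precedents. Bang-Jensen and Bessy~\cite[Theorem~3.3]{bb} let variable vertices and clause vertices compete for literals in an undirected graph. They separate the two groups by requiring different minimum degrees in the two parts. Schierreich and Schlotter~\cite[Theorem~2]{ss} use enmities to force two copies of each clause into opposite coalitions. Our model has neither unequal requirements nor enmities. We obtain the separation from having exactly $k$ cliques, and connect it to manipulation through the vertex $z$.

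\section{The Manipulation and Improvement Problems}

\subsection{\ME}\label{sec:egal}

We start with the main theorem. We state it so that it covers each type separately, as well as the question of whether a manipulation of at least one type exists.

\begin{theorem}[{cf.~\cite[Theorem~1]{barr}}]\label{thm:main}
Fix $k\geq2$ and a non-empty set $T\subseteq\{\mathrm{LBM},\mathrm{UBM},\mathrm{WIM},\mathrm{SIM}\}$. Given a directed graph and a manipulator $m^-$, it is co-NP-hard to decide whether he has a manipulation of a type in $T$ under \ME.
\end{theorem}

We reduce from the complement of the following NP-complete problem~\cite{karp}.

\begin{definition}[3-SAT]
Given a CNF formula $\cF$ whose clauses have between one and three literals, decide whether $\cF$ is satisfiable.
\end{definition}

\paragraph{The construction of $G_t$.}
Let $t\in\{3,4\}$. Take $k$ disjoint cliques $Q_1,\dots,Q_k$ of five vertices each. No edge leaves a clique. Add the vertices in the following table, choosing their friends inside the cliques arbitrarily.

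\begin{center}
\begin{tabular}{lccl}
\toprule
Vertex & Friends in $Q_1$ & Friends in $Q_2$ & Other friends\\
\midrule
each literal $x$, $\bar x$ & 4 & 4 & none\\
$z$ & 4 & 4 & none\\
each clause $c$ & 3 & 0 & the literals of $c$\\
$v_x$, for each variable $x$ & 0 & 3 & $x,\ \bar x,\ z$\\
the manipulator $m$ & $t$ & 0 & $z$\\
\bottomrule
\end{tabular}
\end{center}

For a set $Y$ of vertices from the first two rows, define a partition $\cP(Y)$ as follows. Its second coalition consists of $Q_2$, the variable vertices $v_x$, and $Y$. Each of $Q_3,\dots,Q_k$ is a coalition by itself, and the first coalition contains everything else.

\paragraph{Properties of $G_t$.}
No partition has value above $4$, since a clique vertex has only four friends. A partition of value at least $3$ splits no clique, since a coalition that meets a clique must contain at least four of its five vertices. These two facts hold whatever $m$ reports. Finally, the table shows that $\cP(\{z\})$ gives $t$ friends to $m$ and at least four to everyone else, so its value is $t$.

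\begin{lemma}\label{lem:sat}
$G_t$ has a partition of value $4$ in which $m$ gets all his friends if and only if $\cF$ is satisfiable.
\end{lemma}

\begin{proof}
Let $Y$ be the set of false literals of a satisfying assignment. In $\cP(Y)$ every clause is with a true literal of its own, every $v_x$ is with its false literal, and $m$ is with all $t+1$ of his friends. Hence the value is $4$.

Conversely, take a partition as in the statement. No vertex has more than three friends outside the cliques, so every vertex shares its coalition with a clique in which it has a friend. There are $k$ unsplit cliques and $k$ coalitions, so we may number the coalitions $C_1,\dots,C_k$ with $Q_i\subseteq C_i$. It follows that $m$ and the clauses are in $C_1$, and the variable vertices are in $C_2$. Also $z\in C_1$, because $z$ is a friend of $m$.

Each $v_x$ needs a fourth friend, so $x$ or $\bar x$ is in $C_2$. Thus some assignment makes all the literals in $C_1$ true. Each clause needs a fourth friend too, so one of its literals is in $C_1$. The assignment therefore satisfies $\cF$.
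\end{proof}

Let $R^*$ be the report that consists of $z$ and two of the friends of $m$ in $Q_1$.

\begin{lemma}\label{lem:report}
Every partition in $O(R^*)$ gives $m$ all $t+1$ of his true friends.
\end{lemma}

\begin{proof}
The partition $\cP(\emptyset)$ has value $3$ in the reported graph, so every partition in $O(R^*)$ has value at least $3$ there. It therefore places $m$ with all three members of $R^*$, and it does not split $Q_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\mathrm{LBM}\notin T$, and use $G_4$. The maximum value is $4$, as $\cP(\{z\})$ shows. If $\cF$ is satisfiable, then $UB(N)=|N|$ by Lemma~\ref{lem:sat}, so there is no UBM, WIM or SIM. Otherwise, Lemmas~\ref{lem:sat} and~\ref{lem:report} give $UB(N)<|N|=LB(R^*)$, so $R^*$ is a manipulation of every type.

Suppose now that $\mathrm{LBM}\in T$, and use $G_3$. Here $|N|=4$, so every partition of value $4$ gives $m$ all his friends. If $\cF$ is satisfiable, such a partition exists by Lemma~\ref{lem:sat}. Then $LB(N)=|N|$, and there is no manipulation of any type. Otherwise, by the same lemma, no partition has value $4$. Then $\cP(\{z\})\in O(N)$, so $LB(N)\leq3<LB(R^*)$ and $R^*$ is an LBM.

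In both cases the graph is built in polynomial time, and a manipulation of a type in $T$ exists exactly when $\cF$ is unsatisfiable.
\end{proof}

The graphs $G_3$ and $G_4$ differ in a single edge. The reduction of Barr et al.\ has the additional feature that one graph serves all four types. The theorem does not require this, but Appendix~\ref{app:gap} shows that a small change to our construction provides it too.

The proof always used the same report, so it also settles the improvement problem.

\begin{theorem}[{cf.~\cite[Theorem~2]{barr}}]
Fix $k\geq2$ and one of the four types. Given a directed graph, a manipulator $m^-$ and a report, it is co-NP-hard to decide whether the report has positive improvement under \ME.
\end{theorem}

\begin{proof}
In the graph used above for this type, $R^*$ is a manipulation of the type exactly when $\cF$ is unsatisfiable.
\end{proof}

\subsection{\ALO}\label{sec:alo}

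Barr et al.~\cite[Theorem~3]{barr} prove that an optimal LBM is hard to find under \ALO, by a reduction from a bounded-occurrence version of 3-SAT. We show that even existence is hard to decide. Here we keep their idea of a ring, but the literals alone form it.

\begin{theorem}\label{thm:alo}
Fix $k\geq2$. Given a directed graph and a manipulator $m^-$, it is co-NP-hard to decide whether he has an LBM under \ALO.
\end{theorem}

\begin{proof}
We first apply the standard passage from 3-SAT to not-all-equal satisfiability. Add one new variable $y$ to every clause, and then add a copy of every clause with all its literals negated. Call the result $\cF'$. Its satisfying assignments are closed under complementation, and those in which $y$ is false correspond to the satisfying assignments of $\cF$. Hence $\cF'$ is satisfiable exactly when $\cF$ is. Moreover, an assignment that satisfies $\cF'$ leaves a false literal in every clause.

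Let $x_1,\dots,x_p$ be the variables of $\cF'$, where $p\geq2$. Create a vertex for each literal and each clause, and two vertices $z$ and $m$. The friends of $x_i$ and of $\bar x_i$ are $x_{i+1}$ and $\bar x_{i+1}$, with indices modulo $p$. The friends of a clause are its literals, and those of $z$ are $x_1$ and $\bar x_1$. The friends of $m$ are $z$ and all the clauses. Finally, add $k-2$ isolated pairs of mutual friends. Let $\mu$ be the smallest number of clauses of $\cF'$ that an assignment violates. The graph has two properties.

\begin{enumerate}
\item \emph{In a partition of value at least $1$, the manipulator is with at least $\mu$ clauses.} Every coalition contains a directed cycle, and a cycle is either one of the pairs or visits a literal of every variable. Hence two coalitions each contain a literal of every variable, and they divide the literals into complementary assignments. One of them contains $m$, since he is with a friend who is with a literal. Declare the literals of this coalition false. All the friends of a violated clause are then in this coalition, and so is the clause itself.

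\item \emph{Fix an assignment. Suppose that $D\subseteq N$ contains every violated clause, and that each member of $D$ has a false literal as a friend. If a report $R$ meets $D$, then some partition in $O(R)$ gives $m$ utility $|D|$.} Indeed, form one coalition from $m$, $D$ and the false literals, one from each pair, and one from the remaining vertices.
\end{enumerate}

If $\cF'$ is satisfiable, the second property applies to every singleton $D\subseteq N$. Thus $LB(R)=1$ for every non-empty $R\subseteq N$, while $LB(\emptyset)=0$, and there is no LBM. Otherwise $\mu\geq1$. Let $D$ be the set of clauses violated by a best assignment. The second property gives $LB(N)\leq\mu$ and, applied to $D\cup\{z\}$, shows that $O(\{z\})\neq\emptyset$. By the first property $LB(\{z\})\geq\mu+1$, so $\{z\}$ is an LBM.
\end{proof}

\subsection{\MU}\label{sec:util}

Let $n=|A|$. Let $\cut_R(\cP)$ be the number of edges between different coalitions of $\cP$ when $m$ reports $R$, and let $\lambda(R)=\min_{\cP}\cut_R(\cP)$. Put $s=2\lambda(N)$ for $m^-$, and $s=\lambda(A\setminus\{m\})$ for $m^+$. Barr et al.~\cite[Theorem~8]{barr} solve the manipulation problem in time $\mathcal{O}(n^{2(s+k)})$.

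We follow their plan of trying only reports that respect a partition. If $C$ is the coalition of $m$ in $\cP$, the report that \emph{respects} $\cP$ is $R_{\cP}=N\cap C$ for $m^-$, and $R_{\cP}=N\cup(C\setminus\{m\})$ for $m^+$. Their exchange arguments, which treat the manipulators and the types separately, come down to one inequality.

\begin{lemma}\label{lem:respect}
Under \MU, if $R$ is a report available to the manipulator and $\cP\in O(R)$, then $\cP\in O(R_{\cP})\subseteq O(R)$.
\end{lemma}

\begin{proof}
Passing from $R$ to $R_{\cP}$ deletes only edges that $\cP$ cuts, and adds only edges that it does not cut. If $d$ edges are deleted, then every partition $\cP'$ satisfies
\[
\cut_{R_{\cP}}(\cP')\ \geq\ \cut_R(\cP')-d\ \geq\ \cut_R(\cP)-d\ =\ \cut_{R_{\cP}}(\cP).
\]
The second inequality is strict unless $\cP'\in O(R)$.
\end{proof}

\begin{theorem}
Fix $k\geq2$. For $m^-$ or $m^+$ and each of the four types, the manipulation problem under \MU\ on directed graphs can be solved in time $\mathcal{O}(n^{2s+2})$.
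\end{theorem}

\begin{proof}
If $G$ has at least $k$ weakly connected components, then $\lambda(N)=0$, so $LB(N)=|N|$ and there is no manipulation. Otherwise, fix a spanning tree in each component, ignoring directions. Let $L_j$ be the list of partitions with $\cut_N(\cP)\leq j$. Each of them is obtained by deleting $i\leq j$ tree edges and assigning the fewer than $i+k$ pieces to coalitions. There are at most $\sum_{i\leq j}\binom{n}{i}k^{i+k}\leq(ek)^kn^j$ such choices, so $L_j$ can be generated in time $\mathcal{O}(n^{j+2})$. Adding edges never decreases a cut, so we can find $s$ by scanning $L_0,L_1,\dots$ in turn, up to $L_s$ at most.

Call $\cP$ \emph{promising} if $u(m,\cP)>LB(N)$. We claim that $O(R_{\cP})\subseteq L_s$ for every promising $\cP$. Let $\cP'\in O(R_{\cP})$. For $m^+$ we have $\cut_N(\cP')\leq\lambda(R_{\cP})\leq s$. For $m^-$ we have $LB(N)\geq|N|-\lambda(N)$, so $R_{\cP}$ hides fewer than $\lambda(N)$ edges, and $\cut_N(\cP')<\lambda(R_{\cP})+\lambda(N)\leq s$. This proves the claim. Also $O(N)\subseteq L_s$.

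The algorithm computes the improvement of $R_{\cP}$ for every promising $\cP\in L_s$, by scanning $L_s$. It returns the best of these reports, or ``no manipulation'' if none has positive improvement. This takes time $\mathcal{O}(n^{2s+2})$.

For correctness, let $R$ be an optimal manipulation, and choose $\cP\in O(R)$ with $u(m,\cP)=UB(R)$. Whatever the type, $\cP$ is promising. By Lemma~\ref{lem:respect} and the claim, $\cP\in L_s$, $UB(R_{\cP})=UB(R)$ and $LB(R_{\cP})\geq LB(R)$. Thus $R_{\cP}$ is also an optimal manipulation, and the algorithm examines it.
\end{proof}

\section{Socially-aware Manipulation}\label{sec:sam}

Barr et al.\ also consider a manipulator who is unwilling to harm the organizer's objective.

\begin{definition}[SAM]
A report $R$ is a \emph{socially-aware manipulation} (SAM) if it is an LBM and $O(R)\subseteq O(N)$.
\end{definition}

Their hardness proofs for SAM under \ME~\cite[Theorems~10 and~11]{barr} rest on a further construction, taken from~\cite{bb}. The graphs that we already have are sufficient.

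\begin{theorem}
Fix $k\geq2$, and let the objective be \ME\ or \ALO. Given a directed graph and a manipulator $m^-$, it is co-NP-hard to decide whether an SAM exists, and also whether a given report is an SAM.
\end{theorem}

\begin{proof}
For \ME, use $G_3$ and $R^*$. If $\cF$ is satisfiable, there is no LBM and hence no SAM. Otherwise $R^*$ is an LBM, and the maximum value in $G_3$ is $3$. Every partition in $O(R^*)$ has value at least $3$ in the reported graph, and hence in $G_3$. So $O(R^*)\subseteq O(N)$.

For \ALO, hiding edges cannot raise the value of a partition, so every LBM is an SAM, as was observed in~\cite{barr}. Use the graph of Theorem~\ref{thm:alo} and the report $\{z\}$.
\end{proof}

\section{Conclusions and Future Work}

We showed that, on directed graphs and for every fixed $k\geq2$, the hardness of manipulating \ME\ by hiding edges follows from a direct encoding of 3-SAT. Besides the literals, variables and clauses, the graph has only $5k+2$ vertices. No agent in it has more than eight friends, and the manipulator has at most five. Like the original theorem, ours is a lower bound, and it would be interesting to determine the exact complexity of the problem. Our construction also relies on edges that are not reciprocated, so it is natural to look for an equally short proof for undirected graphs.

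\appendix

\section{One Graph for All Four Types}\label{app:gap}

\begin{theorem}
Fix $k\geq2$, and let the objective be \ME. From a 3-SAT formula $\cF$ one can build in polynomial time a directed graph in which $m^-$ has no manipulation of any type if $\cF$ is satisfiable, and has an SIM otherwise.
\end{theorem}

\begin{proof}
Modify the construction of Section~\ref{sec:egal} as follows. Each $Q_i$ has nine vertices. Each literal becomes a \emph{triangle} of three mutual friends, and each edge into a literal becomes two edges into its triangle. The numbers of friends in $(Q_1,Q_2)$ are now $(6,6)$ for a triangle vertex, $(8,8)$ for $z$, $(6,0)$ for a clause, $(0,6)$ for a variable vertex, and $(7,0)$ for $m$. Define $\cP(Y)$ as before, with each literal standing for its triangle. Whatever $m$ reports, a partition of value at least $6$ splits no $Q_i$.

If $\cF$ is satisfiable, let $Y$ be the set of false literals of a satisfying assignment. Then $\cP(Y)$ has value $8=|N|$. Hence $LB(N)=|N|$, and there is no manipulation.

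Suppose that $\cF$ is unsatisfiable, and take a partition in $O(N)$. Its value is at least $7$, the value of $\cP(\{z\})$. No vertex has more than six friends outside $Q_1\cup\dots\cup Q_k$. As in Lemma~\ref{lem:sat}, the coalitions can therefore be numbered so that $Q_i\subseteq C_i$, with $m$ and the clauses in $C_1$ and the variable vertices in $C_2$. Every triangle vertex needs a seventh friend from its own triangle, so no triangle is split. If $z$ were in $C_1$, every variable would have one of its literals in $C_2$ and every clause would have one of its literals in $C_1$, so $\cF$ would be satisfiable. Thus $z\notin C_1$, and $UB(N)=7$.

Now let $R$ hide two friends in $Q_1$. The partition $\cP(\emptyset)$ has value $6$ in the reported graph. Every partition in $O(R)$ therefore places $m$ with all six members of $R$, and hence with $z$ and all of $Q_1$. So $LB(R)=8>UB(N)$, and $R$ is an SIM.
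\end{proof}

\end{document}
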